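# The Exact Limit of Passive Robustness in Helicopter Attitude Tracking: An Isoperimetric Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a helicopter can follow a reference angular velocity under an exogenous torque when its controller adds a limited amount of damping. The plant is the rotor-fuselage model of Raj, Banavar, Abhishek and Kothari. Added damping is measured by the rate $\beta$ at which the controller contracts phase volume. It is zero for their structure preserving controller and for every memoryless controller without flap feedback. Let the torque be any measurable signal of magnitude at most $\delta$, and measure the rate error in any norm with unit ball $\mathcal B$. The infimum of the ultimate bounds that can be guaranteed with bounded states is

$$\frac{\delta\,h(J\mathcal B)}{2/\tau_m+1/\tau_t+\beta},$$

where $J$ is the inertia, $\tau_m$ and $\tau_t$ are the rotor time constants, and $h$ is the Cheeger isoperimetric constant. The lower bound holds for finite-dimensional continuous-time controllers, which may be nonlinear, time varying, dynamic or discontinuous. A flap-free controller approaches it, and also makes the attitude error arbitrarily small, from any given compact set of states with attitude error below 180 deg. This construction assumes known parameters, exact attitude and rate measurements, and unlimited input.

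## I. Introduction

The rotor of a small helicopter delivers its moment through a lag, while an external torque acts on the fuselage at once. Feedback of the flap angles can shorten the lag, but these angles are hard to measure. A designer therefore needs to know how much disturbance rejection is possible without them.

Raj, Banavar, Abhishek and Kothari [1] offer two controllers. Their backstepping robust controller (BRC) uses flap feedback and is designed to bring the tracking error below any prescribed tolerance. Their structure preserving robust controller (SPR) relies on the damping already present in the rotor. They remark that this passive kind of robustness cannot meet a prescribed tolerance, but give no lower bound. It remains to decide whether a better design of the same kind could do so, and how much damping a given tolerance requires. We answer both questions for the exogenous torque of [1].

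### A. Related Work

Hall and Bryson [2] and Takahashi [3] studied the benefit of rotor state feedback by comparing particular linear designs. Schitz, Dauer and Mercorelli [4] recently certified position error bounds for three helicopter controllers using invariant ellipsoids. These works evaluate given controllers. The $L^1$ theory of Dahleh and Pearson [5] optimizes the peak error, but for linear plants and controllers.

The closest lower bounds known to us come from control under data rate constraints, where the growth of a reachable set is estimated by the Brunn–Minkowski inequality [6], [7]. We also use a volume argument. In continuous time, with a disturbance that acts on only some of the states, the sharp quantity turns out to be Cheeger's constant [8]. The duality that produces our disturbance is Strang's continuous max-flow min-cut theorem [9], in the form discussed by Grieser [10].

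Our controller draws on vibrational control. Meerkov [11] and Crauel, Damm and Ilchmann [12] showed that oscillation or rotation can stabilize linear systems with negative trace. Sussmann and Liu [13] treat the underlying Lie bracket averaging. Those results do not give optimal error bounds. Here the oscillation must act through the rotor input alone, and must not give the disturbance anything to resonate with.

### B. Contribution

We find the exact trade-off between added damping and the ultimate bound on the rate error, for every norm. To our knowledge, no lower bound for this problem was previously available.

1. Theorem 1 shows that no controller with added damping at most $\beta$ and bounded states can guarantee a bound below $b^*(\beta)=\delta h(J\mathcal B)/(2/\tau_m+1/\tau_t+\beta)$. One smooth disturbance law defeats all of them.
2. Theorem 2 shows that every bound above $b^*(\beta)$ is achieved without flap feedback, semi-globally and under the ideal conditions listed in the abstract. The controller is memoryless when $\beta=0$ and has three states otherwise.

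Passive robustness thus has a positive floor in the rate error and none in the attitude error.

Section II describes the model and defines added damping. Sections III and IV prove the two theorems. Section V evaluates the bound for the helicopter of [1].

## II. Helicopter Model

The rotor-fuselage model of [1] is

$$\dot R=R\hat\omega,\qquad J\dot\omega+\omega\times J\omega=M+\Delta,\qquad \dot M=AM-K\omega+KA_\tau\theta. \tag{1}$$

Here $R\in SO(3)$ is the attitude, $\omega$ the body angular velocity, $M$ the rotor moment and $\theta$ the input. The first two components of $M$ are proportional to the flap angles. The inertia $J$ is symmetric positive definite, $K$ is positive diagonal, $A_\tau=\mathrm{diag}(1/\tau_m,1/\tau_m,1/\tau_t)$, and $A+A_\tau$ is skew symmetric. The inherent damping is

$$\sigma\triangleq-\operatorname{tr}A=2/\tau_m+1/\tau_t .$$

The disturbance is any measurable signal with Euclidean norm $\|\Delta(t)\|\le\delta$, where $\delta>0$.

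The reference satisfies $\dot R_d=R_d\hat\omega_d$, with $\omega_d,\dot\omega_d,\ddot\omega_d$ continuous and bounded. Put

$$R_e=R_d^TR,\qquad e_\omega=\omega-R_e^T\omega_d,\qquad p=Je_\omega,\qquad u=KA_\tau\theta-K\omega .$$

Then (1) becomes

$$\dot R_e=R_e\hat e_\omega,\qquad \dot p=g+M+\Delta,\qquad \dot M=AM+u, \tag{2}$$

where

$$g(t,R_e,p)=-\omega\times J\omega+J(\hat e_\omega R_e^T\omega_d-R_e^T\dot\omega_d).$$

The Euler term is divergence free in $J\omega$. The Jacobian of the second term with respect to $p$ is similar to a skew symmetric matrix. Hence

$$\operatorname{div}_p g=0. \tag{3}$$

As in [1], let $\psi=\frac12\operatorname{tr}(I-R_e)$ and $e_R=\frac12(R_e-R_e^T)^\vee$. Then

$$\dot\psi=e_R\cdot e_\omega,\qquad \|e_R\|^2=\psi(2-\psi),\qquad \dot e_R=Be_\omega, \tag{4}$$

where $B=\frac12(\operatorname{tr}(R_e)I-R_e^T)$ has trace at most 3. The condition $\psi<2$ means that the attitude error is below 180 deg.

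A *controller* is a pair of locally bounded Borel maps

$$u=u(t,R_e,p,M,\xi),\qquad \dot\xi=f_c(t,R_e,p,M,\xi),\qquad \xi\in\mathbb R^{n_c}.$$

Solutions are taken in the sense of Filippov [14]. The controller is *smooth* if these maps and their first derivatives in the state are continuous. It is *flap-free* if they do not depend on $M$, and *memoryless* if $n_c=0$. Volume on the state space is the product of Haar and Lebesgue measure.

**Definition 1.** A controller has *added damping at most* $\beta\ge0$ if

$$\operatorname{div}_M u+\operatorname{div}_\xi f_c\ge-\beta. \tag{5}$$

For a nonsmooth controller, (5) is understood in the sense of distributions on the state space, for almost every $t$.

Three examples explain the definition.

- Every memoryless flap-free controller has $\beta=0$, whatever its gains. This includes proportional-derivative and first order sliding mode laws.
- A flap-free controller with $\dot\xi=A_c\xi+f_0(t,R_e,p)$ and $A_c$ Hurwitz has $\beta=-\operatorname{tr}A_c$, the sum of the decay rates of its poles.
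- The SPR law is $u=-AM_d+\dot M_d-Ke_\omega$, where $M_d$ is $-g$ plus a function of $R_e$. When $\dot M_d$ is evaluated along the disturbance-free model, $\partial u/\partial M=-\partial g/\partial p$. By (3), it has $\beta=0$.

Fix a norm $\|\cdot\|_*$ on $\mathbb R^3$ with closed unit ball $\mathcal B$. The next definition is uniform ultimate boundedness, with the bound imposed on the rate error.

**Definition 2.** A controller *guarantees the bound* $b$ from a compact set $S$ of states if there are a compact set $\mathcal K$ and a time $T$ with the following property. For every $t_0\ge0$ and every disturbance, each solution that starts in $S$ at time $t_0$ stays in $\mathcal K$ and satisfies $\|e_\omega(t)\|_*\le b$ for $t\ge t_0+T$.

## III. Lower Bound on the Rate Error

The Cheeger constant of a convex body $D\subset\mathbb R^3$ is

$$h(D)\triangleq\inf_{E\subset D}\frac{\operatorname{Per}(E)}{\operatorname{vol}(E)},$$

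where $E$ ranges over sets of positive volume and finite perimeter. It satisfies $h(rD)=h(D)/r$. Define

$$b^*(\beta)\triangleq\frac{\delta\,h(J\mathcal B)}{\sigma+\beta}. \tag{6}$$

By the divergence theorem, a smooth field $Z$ with $\|Z\|\le1$ on $D$ satisfies $\min_D\operatorname{div}Z\le h(D)$. The following converse is the max-flow min-cut theorem [9], [10]. We need a smooth field, so a proof is included in Appendix A.

**Lemma 1.** Let $D=-D$ be a convex body and let $h'<h(D)$. There is a compactly supported $C^\infty$ field $Z$ with $\|Z\|\le1$ everywhere and $\operatorname{div}Z>h'$ on $D$.

**Theorem 1.** Let $\beta\ge0$ and $0<b<b^*(\beta)$. There is a $C^\infty$ map $Z$ with $\|Z\|\le\delta$, independent of the controller and the reference, such that the following hold for every controller with added damping at most $\beta$.

(a) If the controller is smooth and $\Delta=Z(p)$, then for almost every initial state the solution is unbounded or has $\limsup_{t\to\infty}\|e_\omega\|_*>b$.

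(b) The controller does not guarantee the bound $b$ from any compact set of positive volume.

*Proof.* Choose $b'$ with $b<b'<b^*(\beta)$, and put $D=b'J\mathcal B$. Then $\delta h(D)>\sigma+\beta$. Lemma 1 gives a compactly supported $Z$ and a constant $\lambda>0$ with $\|Z\|\le\delta$ and

$$\operatorname{div}Z\ge\sigma+\beta+\lambda\quad\text{on }D.$$

Close the loop with $\Delta=Z(p)$, and first suppose that the controller is smooth. For fixed $p$, the $R_e$ component of the vector field is left invariant and preserves Haar measure. By (3) and (5), the divergence of the closed loop is

$$\operatorname{div}Z-\sigma+\operatorname{div}_Mu+\operatorname{div}_\xi f_c\ \ge\ \operatorname{div}Z-\sigma-\beta .$$

This is at least $\lambda$ where $p\in D$. It is at least $-C_0$ everywhere, for a constant $C_0$ independent of the controller.

Suppose that all solutions starting in a measurable set $S$ at time 0 stay in a compact set $\mathcal K$ on $[0,T']$ and have $p\in D$ on $[T,T']$. Liouville's formula gives

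$$\operatorname{vol}(S)\,e^{-C_0T+\lambda(T'-T)}\le\operatorname{vol}(\mathcal K). \tag{7}$$

For (a), let $S_{T,\mathcal K}$ be the closed set of initial states whose solutions stay in $\mathcal K$ forever and have $p\in D$ after time $T$. Letting $T'\to\infty$ in (7) shows that it is null. Countably many such sets cover the initial states for which (a) fails.

For (b), suppose that a controller, not necessarily smooth, guarantees $b$ from $S$ with data $\mathcal K$ and $T$. Let $\mathcal K'$ be a compact set containing $\mathcal K$ in its interior. Fix $T'$ so large that (7) is false with $\mathcal K'$ in place of $\mathcal K$.

Mollify $(u,f_c)$ in the state variables at scale $r$, using group convolution on $SO(3)$. This preserves (5). The resulting vector field is measurable in time and smooth in the state, with locally bounded derivatives, so Liouville's formula applies to it. By the choice of $T'$, for each $r$ some solution from $S$ does one of two things by time $T'$. It reaches $\partial\mathcal K'$, or it has $p\notin D$ at a time after $T$. Stop it at such a time, no later than its first contact with $\partial\mathcal K'$.

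These stopped solutions are uniformly Lipschitz, so a subsequence converges uniformly as $r\to0$, along with its stopping times. The mollified value at a point is an average of nearby values and does not depend on null sets. Weak convergence of the derivatives and Mazur's lemma therefore show that the limit is a Filippov solution of the original closed loop (see [14, §7]). Its disturbance is the admissible signal $Z(p(t))$. The limit reaches $\partial\mathcal K'$, or has $\|e_\omega\|_*\ge b'>b$ at a time $t\ge T$. Either case contradicts Definition 2. ∎

**Remark 1.** Theorem 1 allows the controller to know all parameters and to use arbitrarily large inputs. It therefore also applies under saturation or parameter uncertainty. The BRC avoids a fixed floor because its term $\dot M_d$ contains $-k_\omega J^{-1}M$, so that its added damping grows with the gain $k_\omega$.

## IV. Flap-Free Robust Controller

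The construction that matches Theorem 1 has three steps.

1. We show that backstepping through the rotor needs no flap feedback if the virtual moment uses less damping, in trace, than the rotor has.
2. We design a virtual moment whose damping is arbitrarily close to the least value allowed by Theorem 1.
3. When $\beta>0$, we use a filter to turn controller damping into rotor damping.

For the first step, consider

$$\dot R_e=R_e\hat e_\omega,\qquad \dot p=g+M+\Delta,\qquad \dot M=\tilde AM+v+d. \tag{8}$$

Here $\tilde A$ is a constant matrix, $v$ is the input, and $d$ is a measurable disturbance with a known bound. Write $\mathcal D_R$ for differentiation along the first equation with $t$ and $p$ fixed, and $\nabla W$ for the gradient of $W$ in its vector argument. Given a field $y(R_e,p)$ and a function $W(R_e,p)$, define

$$W^\circ\triangleq\mathcal D_RW-y\cdot\nabla W+\delta\|\nabla W\| .$$

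This is the worst case derivative of $W$ when the fuselage is driven directly by the moment $M_d=-g-y$.

**Lemma 2.** Let $y$ be $C^\infty$, let $W\ge0$ be $C^3$ with compact sublevel sets, and let $w_1>0$. Suppose that on $\{W\le w_1+1\}$,

(i) $\operatorname{div}_py<-\operatorname{tr}\tilde A$;

(ii) $W^\circ<0$ wherever $W>0$.

Then for every $w_0\in(0,1]$ and $\bar M>0$ there are a smooth law $v(t,R_e,p)$, a compact set and a time $T$ with the following property. Every solution of (8) that has $W\le w_1$ and $\|M\|\le\bar M$ at time $t_0$ stays in that compact set and satisfies $W\le w_0$ for $t\ge t_0+T$.

*Proof.* **Moment error.** Put $e_M=M-M_d$, $G=\partial M_d/\partial p$ and $\Lambda=\tilde A-G$. The flap-free choice

$$v=v_1-\tilde AM_d+\partial_tM_d+\mathcal D_RM_d-Gy \tag{9}$$

gives

$$\dot p=-y+e_M+\Delta,\qquad \dot e_M=\Lambda e_M-G\Delta+d+v_1. \tag{10}$$

By (3), $\operatorname{tr}\Lambda=\operatorname{tr}\tilde A+\operatorname{div}_py$. By (i), there is $c>0$ with $\operatorname{tr}\Lambda\le-3c$ on $\{W\le w_1+1\}$. The matrix $\Lambda$ need not be stable, and $v_1$ may not depend on $e_M$. We use an oscillation to remove the effect of the trace-free part of $\Lambda$.

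Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis, and let $(\eta_j,\zeta_j)$, $j=1,\dots,5$, be the orthogonal pairs

$$(\mathbf e_1,\mathbf e_2),\quad(\mathbf e_2,\mathbf e_3),\quad(\mathbf e_3,\mathbf e_1),\quad(\mathbf e_1+\mathbf e_2,\mathbf e_1-\mathbf e_2),\quad(\mathbf e_2+\mathbf e_3,\mathbf e_2-\mathbf e_3).$$

The products $(\eta_j\cdot m)(\zeta_j\cdot m)$ form a basis of the trace-free quadratic forms in $m\in\mathbb R^3$. Thus

$$m\cdot\Lambda(t,R_e,q)m=\tfrac13(\operatorname{tr}\Lambda)\|m\|^2+\sum_j\lambda_j(t,R_e,q)(\eta_j\cdot m)(\zeta_j\cdot m). \tag{11}$$

Define $\varphi_j(t,R_e,q)$ by integrating $\lambda_j$ along $\eta_j$ from the plane $\eta_j\cdot q=0$, so that $\eta_j\cdot\nabla_q\varphi_j=\lambda_j$. These functions are smooth in $(R_e,q)$ and depend on time only through $\omega_d$.

**Oscillating coordinates.** Choose $C^\infty$ functions $\alpha_j(s)$ of period 1 with disjoint supports, normalized so that $a_j\triangleq\alpha_j''$ satisfies $\int_0^1a_j^2\,ds=1$. For large parameters $\nu$ and $\kappa$, put

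$$s=\kappa\nu t,\qquad \gamma=\nu^{-3/2},\qquad C=I+\gamma\sum_ja_j(s)\,\eta_j\eta_j^T,\qquad U=C^{1/2},\qquad F=-U^{-1}\dot U .$$

The supports are disjoint, so $U$ commutes with $\dot U$. Hence $UF=FU=-\dot U$. Introduce coordinates $(q,m)$ by

$$q=Up,\qquad e_M=Fp+\kappa Um .$$

Complete the control law with

$$v_1=\dot Fp+F(Fp-y)-\Lambda Fp+\kappa U\big(w-\kappa C\nabla W(R_e,q)\big), \tag{12}$$

$$w=\frac{\nu}{\gamma}\sum_ja_j'(s)\,\varphi_j(t,R_e,q)\,\zeta_j .$$

It depends only on $(t,R_e,p)$. Substitution in (10) gives the exact equations

$$\begin{aligned}\dot q&=\kappa Cm+U(\Delta-y),\\ \dot m&=-\kappa C\nabla W(R_e,q)+w+U^{-1}\Lambda Um+\kappa^{-1}U^{-1}\big(d-(F+G)\Delta\big),\end{aligned}\tag{13}$$

in which $y$, $G$ and $\Lambda$ are evaluated at $p=U^{-1}q$.

Let $V_0=W(R_e,q)+\frac12\|m\|^2$. All estimates below are on the compact set $\mathcal V=\{V_0\le w_1+1\}$, and are uniform in time and in the disturbances. Constants in $O(\cdot)$ are independent of $\nu$ and $\kappa$. Those in $O_\nu(\cdot)$ may depend on $\nu$ but not on $\kappa$. We have

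$$U-I=O(\gamma),\qquad \kappa^{-1}F=O(\gamma\nu)=O(\nu^{-1/2}).$$

Since $C$ is symmetric, the terms of order $\kappa$ in $\dot V_0$ cancel. Replacing $p$ by $q$ in the other terms costs $O(\gamma)$. With all functions now evaluated at $(t,R_e,q)$,

$$\dot V_0\le W^\circ+m\cdot\Lambda m+m\cdot w+O(\nu^{-1/2}+\kappa^{-1}). \tag{14}$$

**Corrected Lyapunov function.** Define the differential operators

$$X_0=m\cdot\nabla_q-\nabla W\cdot\nabla_m,\qquad X_j=(\eta_j\cdot m)\,\eta_j\cdot\nabla_q-(\eta_j\cdot\nabla W)\,\eta_j\cdot\nabla_m,$$

$$\mathcal L=\nu\,\partial_s+X_0+\gamma\sum_ja_jX_j .$$

Put $\ell_j=\varphi_j\,\zeta_j\cdot m$. Since $\eta_j\cdot\zeta_j=0$,

$$X_j\ell_j=\lambda_j(\eta_j\cdot m)(\zeta_j\cdot m),\qquad m\cdot w=\frac\nu\gamma\sum_ja_j'\ell_j. \tag{15}$$

Let $c_j(s)$ be a periodic primitive of $a_j^2-1$, and set

$$\Psi=\sum_j\Big[-\frac{a_j}{\gamma}\ell_j+\frac{\alpha_j'}{\gamma\nu}X_0\ell_j-\frac{\alpha_j}{\gamma\nu^2}X_0^2\ell_j+\frac{c_j}{\nu}X_j\ell_j\Big].$$

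This function is $C^1$ because $W$ is $C^3$. Using $a_ia_j=0$ for $i\ne j$, the operator $\mathcal L$ maps the four terms in the bracket, in order, to

$$\begin{aligned}&-\tfrac\nu\gamma a_j'\ell_j-\tfrac{a_j}\gamma X_0\ell_j-a_j^2X_j\ell_j,\\ &\tfrac{a_j}\gamma X_0\ell_j+\tfrac{\alpha_j'}{\gamma\nu}X_0^2\ell_j+O(\nu^{-1}),\\ &-\tfrac{\alpha_j'}{\gamma\nu}X_0^2\ell_j+O(\gamma^{-1}\nu^{-2}),\\ &(a_j^2-1)X_j\ell_j+O(\nu^{-1}).\end{aligned}$$

Adding them, and noting that $\gamma^{-1}\nu^{-2}=\nu^{-1/2}$, gives

$$\mathcal L\Psi=-m\cdot w-\sum_jX_j\ell_j+O(\nu^{-1/2}). \tag{16}$$

Along solutions, (13) gives $\dot\Psi=\kappa\mathcal L\Psi+O_\nu(1)$. Put $V=V_0+\Psi/\kappa$. From (11) and (14)–(16),

$$\dot V\le W^\circ-c\|m\|^2+O(\nu^{-1/2})+O_\nu(\kappa^{-1}),\qquad V-V_0=O_\nu(\kappa^{-1}). \tag{17}$$

**Ultimate bound.** Where $W=0$, its differential vanishes and $W^\circ=0$. Together with (ii), this shows that $W^\circ-c\|m\|^2$ is negative on the compact set $\{w_0/4\le V_0\le w_1+1\}$. It is therefore at most $-2\mu$ there, for some $\mu>0$.

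At the initial time, $q=p+O(\gamma)$ and $m=O(\nu^{-1/2}+\kappa^{-1})$. Choose first $\nu$ and then $\kappa$ so large that

- $\dot V\le-\mu$ on $\{w_0/4\le V_0\le w_1+1\}$;
- $|V-V_0|\le w_0/8$ and $|W(R_e,p)-W(R_e,q)|\le w_0/2$ on $\mathcal V$;
- $V_0(t_0)\le w_1+1/4$.

Inside $\mathcal V$, the function $V$ then decreases at rate at least $\mu$ whenever $V\ge3w_0/8$. Hence $V\le w_1+3/8$ and $V_0\le w_1+1/2$, so the solution never leaves $\mathcal V$. In particular, $M=M_d+Fp+\kappa Um$ is uniformly bounded. After time $T=(w_1+1)/\mu$ we have $V\le3w_0/8$, and therefore $W(R_e,p)\le w_0$. ∎

The second step uses the following result of Alter and Caselles [15]. *For a convex body $D$, the infimum defining $h(D)$ is attained by a unique set, up to null sets, and this set is convex.* By uniqueness, the minimizer is symmetric about the origin when $D$ is.

We also need divergence-free fields with prescribed flux. Let $\mathcal E=-\mathcal E$ be a convex body with $C^\infty$ boundary and outward unit normal $n$. Let $\rho$ be the norm whose unit ball is $\mathcal E$. For $x\in\partial\mathcal E$ and $r>0$,

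$$\nabla\rho(rx)=\frac{n(x)}{x\cdot n(x)} .$$

**Lemma 3.** Let $f\in C^\infty(\partial\mathcal E)$ have zero integral, and let $\vartheta\in C^\infty[0,\infty)$ vanish near 0. There is a $C^\infty$ divergence-free field $Y$ on $\mathbb R^3$ with $Y(rx)\cdot n(x)=\vartheta(r)f(x)$ for all $x\in\partial\mathcal E$ and $r>0$.

*Proof.* See Appendix B. ∎

**Lemma 4.** Let $b>0$, $\tilde\sigma>\delta h(J\mathcal B)/b$ and $\epsilon\in(0,1]$. Let $S_f$ be a compact set of pairs $(R_e,p)$ with $\psi<2$. There are $y$, $W$, $w_0$ and $w_1$, with the regularity and ranges required in Lemma 2, such that

- $\operatorname{div}_py<\tilde\sigma$ everywhere, and condition (ii) holds;
- $W\le w_1$ on $S_f$;
- $W\le w_0$ implies $\|e_\omega\|_*\le b$ and $\psi\le\epsilon$.

*Proof.* Scale the minimizer for $J\mathcal B$ by a factor slightly below $b$, and approximate it by a smooth symmetric convex body. Volume and perimeter are continuous under this approximation [16]. We obtain a body $\mathcal E$ in the interior of $bJ\mathcal B$ with

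$$h_1\triangleq\operatorname{Per}(\mathcal E)/\operatorname{vol}(\mathcal E)<\tilde\sigma/\delta .$$

Let $\tilde p=p+k_RJe_R$. Since $\|e_R\|\le1$, we can choose $k_R>0$ and $\epsilon_1\in(0,1)$ so small that

$$3k_R+\delta h_1<\tilde\sigma,\qquad \rho(\tilde p)^4\le1+3\epsilon_1\ \Longrightarrow\ p\in bJ\mathcal B. \tag{18}$$

Take $\psi_0\in(0,2)$ and $\rho_0>0$ with $\psi\le\psi_0$ and $\rho(\tilde p)\le\rho_0$ on $S_f$. Put

$$\psi_1=1+\psi_0/2,\qquad e_0=\tfrac12\sqrt{\epsilon\,\epsilon_1(2-\psi_1)} .$$

Choose $r_0\in(0,1)$ so that $\rho(\tilde p)\le r_0$ implies $\|J^{-1}\tilde p\|\le k_Re_0/2$. Let $\chi:[0,\infty)\to[0,1]$ be $C^\infty$, equal to 0 near 0 and to 1 on $[r_0,\infty)$.

*A damping field.* The function $f=1-\frac{h_1}3x\cdot n$ has integral $\operatorname{Per}(\mathcal E)-h_1\operatorname{vol}(\mathcal E)=0$. Apply Lemma 3 to it with $\vartheta=r\chi$, and put $z(\tilde p)=\frac{h_1}3\tilde p+Y(\tilde p)$. Then

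$$z(rx)\cdot n=r\big[\chi+(1-\chi)\tfrac{h_1}3x\cdot n\big].$$

Consequently,

$$\operatorname{div}z=h_1,\qquad z\cdot\nabla\rho\ge0,\qquad z\cdot\nabla\rho=\rho\|\nabla\rho\|\ \text{ for }\rho\ge r_0. \tag{19}$$

*Fields that cancel the attitude coupling.* The functions $f_i=\frac14x_i(x\cdot n)$ are odd, so they have zero integral. Lemma 3 with $\vartheta=\chi/r^2$ gives divergence-free fields $Y_1,Y_2,Y_3$ with

$$Y_i\cdot\nabla(\rho^4)=\chi(\rho)\,\tilde p_i. \tag{20}$$

*The virtual moment.* For a large integer $N$, let $Q(\psi)=(4\psi/\epsilon)^N$ and

$$y=k_RJBJ^{-1}p+\delta z(\tilde p)+Q'(\psi)\sum_i(J^{-1}e_R)_i\,Y_i(\tilde p), \tag{21}$$

$$W_0=\rho(\tilde p)^4+Q(\psi),\qquad W=\big(\max\{W_0-1-2\epsilon_1,\,0\}\big)^4 .$$

The field $y$ is $C^\infty$, and $W$ is $C^3$ with compact sublevel sets. By (18) and (19), $\operatorname{div}_py=k_R\operatorname{tr}B+\delta h_1<\tilde\sigma$.

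Put $w_0=\epsilon_1^4$ and $w_1=\bar w^4$, where $\bar w=\rho_0^4+Q(\psi_0)$. Then $W\le w_1$ on $S_f$. If $W\le w_0$, then $W_0\le1+3\epsilon_1\le4$. This gives $\|e_\omega\|_*\le b$ by (18), and $\psi\le\epsilon$.

It remains to prove (ii). On $\{W\le w_1+1\}$ we have $W_0\le\bar w+4$. Since $\psi_1>\psi_0$ and $4\psi_1/\epsilon>1$, we have $Q(\psi_1)\ge\bar w+4$ for large $N$. Hence $\psi\le\psi_1$ on this set.

Where $W>0$, we have $W_0>1+2\epsilon_1$, and $W^\circ$ is a positive multiple of $W_0^\circ$. By (4), (20) and (21),

$$W_0^\circ=4\delta\rho^3\big(\|\nabla\rho\|-z\cdot\nabla\rho\big)+Q'\big[(1-\chi)\,e_R\cdot J^{-1}\tilde p-k_R\|e_R\|^2\big]. \tag{22}$$

If $Q\le\epsilon_1$, then $\rho>1$ and $\chi=1$. By (19), the first term of (22) is negative. The second is nonpositive.

If $Q>\epsilon_1$, then $\psi\ge\epsilon\epsilon_1/4$, so $\|e_R\|\ge e_0$. By the choice of $r_0$, the bracket is at most $-k_R\|e_R\|^2/2$. Moreover,

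$$Q'\|e_R\|^2=NQ\,(2-\psi)\ge N\epsilon_1(2-\psi_1).$$

By (19), the first term of (22) is at most $4\delta\sup\|\nabla\rho\|$, which is finite and independent of $N$. Thus $W_0^\circ<0$ for large $N$. ∎

We can now match Theorem 1.

**Theorem 2.** Let $\beta\ge0$, $b>b^*(\beta)$ and $\epsilon\in(0,1]$. Let $S_0$ be a compact set of states $(R_e,p,M)$ with $\psi<2$. There is a smooth flap-free controller with added damping at most $\beta$ that guarantees the bound $b$ and also gives $\psi\le\epsilon$ for $t\ge t_0+T$. If $\beta=0$, it is memoryless and the initial set is $S_0$. If $\beta>0$, it has three states and the initial set is $S_0\times\{\|\xi\|\le1\}$.

*Proof.* If $\beta=0$, apply Lemma 4 with $\tilde\sigma=\sigma$. Then apply Lemma 2 with $\tilde A=A$ and $d=0$, and take $u=v$.

If $\beta>0$, put $k_1=\beta/3$. Choose $k_2\in(0,k_1)$ so that $\tilde\sigma\triangleq\sigma+3k_2>\delta h(J\mathcal B)/b$. With $H=k_2\big(A+(k_1-k_2)I\big)$, use

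$$u=v+\xi-Hp,\qquad \dot\xi=-k_1(\xi-Hp)-k_2v+Hg, \tag{23}$$

where $v(t,R_e,p)$ is still to be chosen. This controller is flap-free, and the left side of (5) equals $-\beta$. Define $d=\xi-Hp+k_2M$. Substitution in (2) gives

$$\dot M=(A-k_2I)M+v+d,\qquad \dot d=-(k_1-k_2)\,d-H\Delta .$$

Thus $d$ has a bound that depends on the initial set but not on $v$. The plant has the form (8) with $\tilde A=A-k_2I$, and $-\operatorname{tr}\tilde A=\tilde\sigma$. Lemmas 4 and 2 supply $v$. Finally, $\xi=d+Hp-k_2M$ is uniformly bounded. ∎

Together, Theorems 1 and 2 show that $b^*(\beta)$ is the infimum of the bounds that can be guaranteed from a compact set of positive volume with added damping at most $\beta$.

**Remark 2.** A memoryless controller with flap feedback has the same infimum. Take $u=v-\frac\beta3M$ and $\tilde A=A-\frac\beta3I$ in Lemma 2. For this performance measure, a flap sensor and a filter with equal added damping are worth the same.

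**Remark 3.** The choice $\gamma=\nu^{-3/2}$ meets two opposing needs. The averaging in (16) requires $\gamma\nu^2\gg1$. The disturbance can resonate with the oscillation through $F\Delta$ in (13), and this effect is small when $\gamma\nu\ll1$. If the symmetric part of $\Lambda$ is already uniformly negative definite, no oscillation is needed and one can take $U=I$, $w=0$.

**Remark 4.** Theorem 2 identifies a limit of the model and is not a flight-ready design. Its inputs and transients can be very large, it uses exact parameters and measurements, and the model has no servo dynamics. Neither theorem gives the optimum for band-limited disturbances or for sampled-data controllers.

## V. Numerical Results

We evaluate (6) for three error measures.

**Angular momentum.** If $\|e_\omega\|_*=\|Je_\omega\|$, then $J\mathcal B$ is the Euclidean unit ball and $h=3$. Hence $b^*(\beta)=3\delta/(\sigma+\beta)$. The passive floor $b^*(0)$ is $\delta$ times the harmonic mean of $\tau_m,\tau_m,\tau_t$.

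**Angular velocity.** For the Euclidean norm, $J\mathcal B$ is an ellipsoid. The field $Z=J^{-1}p$ has norm at most 1 on it and divergence $\operatorname{tr}J^{-1}$. The ellipsoid's ratio of perimeter to volume is three times the mean of $\|J^{-1}x\|$ over the unit sphere. By the Cauchy–Schwarz inequality,

$$\frac{\delta\operatorname{tr}J^{-1}}{\sigma+\beta}\ \le\ b^*(\beta)\ \le\ \frac{\delta\sqrt{3\operatorname{tr}J^{-2}}}{\sigma+\beta}. \tag{24}$$

**Roll rate.** Let $J$ be diagonal, and let $\mathcal B$ be a box with half-width 1 in roll and $L$ in pitch and yaw. The field $Z=(p_x/J_{xx},0,0)$ gives $h(J\mathcal B)\ge1/J_{xx}$. The box's own ratio of perimeter to volume tends to $1/J_{xx}$ as $L\to\infty$. Hence

$$b^*(\beta)\ \to\ \frac{\delta}{J_{xx}(\sigma+\beta)} .$$

The damping of all three rotor channels can therefore be spent on one axis.

The helicopter of [1] has $J=\mathrm{diag}(0.095,\,0.397,\,0.303)$ kg·m² and $\tau_m=0.06$ s, and the disturbance bound used there is $\delta=5$ N·m. The value of $\tau_t$ is not reported, so we take $0.03$ s for illustration. Table I gives the resulting floors.

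**Table I. Passive floor $b^*(0)$**

| Error measure | Floor |
|---|---|
| Angular momentum | 0.225 N·m·s |
| Euclidean rate error | between 70 and 85 deg/s |
| Roll rate error, $L\to\infty$ | 45 deg/s |

For comparison, the flips flown in [1] were planned with a cyclic limit corresponding to a steady rate of 170 deg/s. By (24), guaranteeing a Euclidean rate error of 10 deg/s against every admissible torque requires $\sigma+\beta\ge468\ \mathrm{s}^{-1}$, whatever the value of $\tau_t$. This is about three times the rotor speed of 157 rad/s.

## VI. Conclusion

For the rotor-fuselage model with bounded states and added damping at most $\beta$, the best guaranteed rate error under a bounded measurable torque has infimum $\delta h(J\mathcal B)/(\sigma+\beta)$. Gain, nonlinearity, switching and time variation cannot improve on it. With exact parameters and measurements and unlimited input, a flap-free controller approaches it semi-globally and makes the attitude error as small as desired. Two questions remain open: whether the same value can be approached without an oscillating term for every norm, and whether one controller can approach it when the rotor time constants are uncertain.

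## Appendix A: Proof of Lemma 1

Suppose that no such field exists. Consider the restrictions to $D$ of $\operatorname{div}Z$, where $Z$ is $C^\infty$, compactly supported and $\|Z\|\le1$. They form a convex subset of $C(D)$ that misses the open convex set $\{f:f>h'\text{ on }D\}$.

By the Hahn–Banach theorem, a nonzero measure $\mu$ on $D$ separates the two sets. It is bounded below on the second set, so it is nonnegative. Normalize it to mass 1. Then

$$\int\operatorname{div}Z\,d\mu\le h'\quad\text{for all such }Z .$$

Let $\chi_r$ be an even mollifier supported in $rD$, and put $\phi=\mu*\chi_r$. This function is smooth and nonnegative, has integral 1, and is supported in $(1+r)D$. Applying the last inequality to the fields $Z*\chi_r$ and taking the supremum over $Z$ gives $\int\|\nabla\phi\|\le h'$. By the coarea formula,

$$\int\|\nabla\phi\|=\int_0^\infty\operatorname{Per}\{\phi>t\}\,dt\ \ge\ \frac{h(D)}{1+r}\int_0^\infty\operatorname{vol}\{\phi>t\}\,dt=\frac{h(D)}{1+r}.$$

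Letting $r\to0$ gives $h(D)\le h'$, a contradiction. ∎

## Appendix B: Proof of Lemma 3

The surface $\partial\mathcal E$ is diffeomorphic to a sphere, and the 2-form $f\,dS$ has zero integral. Hence $f\,dS=d\varpi$ for a smooth 1-form $\varpi$. Let $\pi(q)=q/\rho(q)$, and let $Y$ be the vector field whose flux 2-form is

$$d\big(\rho^2\vartheta(\rho)\,\pi^*\varpi\big).$$

This form vanishes near the origin, so $Y$ is smooth. It is closed, so $\operatorname{div}Y=0$. On the surface $\rho=r$ it restricts to $r^2\vartheta(r)\,\pi^*(f\,dS)$, and $r^2\pi^*dS$ is the area form of that surface. The normal component of $Y$ at $rx$ is therefore $\vartheta(r)f(x)$. ∎
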